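# Improving Aim-and-Run: Convex Programming from Acceptances and Rejections Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving Hit-and-Run learns one bit from each function evaluation: whether the candidate beats the best point so far. If it does, the candidate replaces that point. We show that this information suffices for convex programming, without smoothness or strong convexity. A simple variant, Improving Aim-and-Run, learns the mean and covariance of its direction distribution. Started at a random interior point, and given inner and outer radii for the feasible region, it reaches relative accuracy ε with high probability in $n^3\log(1/\varepsilon)$ evaluations, up to logarithmic factors. When the feasible region is known, a more elaborate search with the same acceptance rule needs only $n^2$ evaluations, up to polylogarithmic factors. By a known lower bound, the exponent 2 cannot be improved even with exact function values.

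**Key words.** Random search, Hit-and-Run, convex programming, algorithm complexity, covariance adaptation.

## 1. Introduction

Consider the problem

$$\min_{x\in S} f(x), \tag{P}$$

where $S\subset\mathbf R^n$ is compact, convex and full-dimensional, and $f$ is convex and continuous on $S$. Put $f=+\infty$ outside $S$. An *improving search* is an algorithm of the form

$$X_{j+1}=\begin{cases}X_j+s_jD_j&\text{if } f(X_j+s_jD_j)<f(X_j),\\ X_j&\text{otherwise,}\end{cases}$$

in which the direction $D_j$ and step $s_j$ depend on $f$ only through the list of earlier acceptances and rejections. We call $X_j$ the *incumbent* and each iteration a *trial*. A trial costs at most one function evaluation. The search behaves identically on $f$ and on $h\circ f$ for strictly increasing $h$. Our results therefore cover these possibly nonconvex objectives too, with accuracy measured in $f$.

Patel, Smith and Zabinsky [13] showed that pure adaptive search, which samples uniformly from the improving region, solves (P) in $O(n\log(1/\varepsilon))$ iterations. Zabinsky, Smith, McDonald, Romeijn and Kaufman [19] proposed Improving Hit-and-Run (IHR), an improving search, as a practical substitute. They proved an $O(n^{5/2})$ bound at fixed accuracy when the level sets are concentric similar ellipsoids whose matrix $H$ is given to the algorithm. They also suggested estimating $H$ during the run. This raises two questions. Can an improving search learn enough geometry to be polynomial on all convex programs? If so, how much does its meager information cost?

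The known polynomial methods use more information. Random walk methods [1, 7] test many points for membership in a fixed set. Protasov [14] and Lee, Sidford and Vempala [11] use about $n^2$ function values. The comparison methods of [15, 20] compare arbitrary pairs of points and assume smoothness. Linear convergence rates for monotone random methods are available for quadratic or smooth strongly convex objectives [4, 12, 17]. We know of no earlier bound polynomial in $n$ and $\log(1/\varepsilon)$ for an improving search on general convex programs.

The difficulty is that an improving search cannot examine a level set without changing it. Every acceptance lowers the level permanently and leaves the incumbent on the new boundary. Two rejected points can never be compared. A single acceptance at a sharp corner can be fatal (Proposition 3.1).

We answer both questions. Theorem 3.7 gives a nearly cubic bound for a short algorithm that resembles IHR. Theorem 3.10 uses that algorithm in two-dimensional sections to obtain a nearly quadratic bound when $S$ is known. Thus, for worst-case convex programs on a ball at high accuracy, acceptances and rejections are as useful as exact function values, up to logarithmic factors.

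## 2. Improving Aim-and-Run

IHR draws its direction from a centered normal distribution with fixed covariance $H^{-1}$, and its step uniformly from the feasible chord. We make three changes. The covariance $\Sigma_j$ is learned. The direction is biased toward a learned *aim point* $m_j$. The step is drawn on a logarithmic scale around a reference step $\sigma_j$.

The inputs are a starting point $X_0$, two lengths $r\le R$, and a parameter $\ell$ of logarithmic size. With $\alpha$ a small absolute constant, set

$$\gamma=\frac{\alpha}{\ell},\qquad \kappa=\frac{\gamma}{n},\qquad \bar s=\frac{\gamma^2}{n},\qquad \eta=\frac{\gamma^3}{n^2},\qquad \mu=\frac{\gamma^4}{n^3}.$$

**IMPROVING AIM-AND-RUN (IAR)**

*Step 0.* Set $X=m=X_0$, $\Sigma=\eta R^2I$ and $\sigma=\bar s\,r/R$.

*Step 1.* Draw $V\sim N(0,\Sigma)$, and draw $\rho$ with $\log\rho$ uniform on $[0,1]$. Independently choose the type of the trial.

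- With probability $1/(10\ell)$ it is a *probe*. Draw $\xi$ uniformly from $[0,1]$ and set $s=\sigma e^{-\ell}$.
- Otherwise it is a *main trial*. Set $\xi=1$, draw $t$ uniformly from $[-\ell,2\ell]$, and set $s=\min(\bar s,\sigma e^t)$.

Set $D=\xi(m-X)+\rho V$.

*Step 2.* If $f(X+sD)<f(X)$, set

$$X\leftarrow X+sD,\qquad m\leftarrow m+\kappa V/\rho,\qquad \sigma\leftarrow s,$$

and, if this was a main trial, also set $\Sigma\leftarrow(\Sigma+\eta VV')/(1+\eta)$.

*Step 3.* Set $\Sigma\leftarrow(1+\mu)\Sigma$ and $\sigma\leftarrow\sigma/(1+\mu)$. Return to Step 1.

An iteration takes $O(n^2)$ arithmetic operations if a Cholesky factor of $\Sigma$ is maintained. IAR needs no description of $S$. It is not even told whether a rejected point was infeasible.

The ingredients have precedents. Solis and Wets [16] bias the direction by past successes. Adapting a normal distribution to successful samples goes back to Kjellström and Taxén [9]. The rank-one update is of the kind used in the elitist evolution strategy of Igel, Suttorp and Hansen [6]. Our analysis borrows the volume argument of the ellipsoid method, and the aim point plays a role similar to that of the iterate in the rescaled perceptron [3].

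## 3. Polynomial Performance

### 3.1. DEFINITIONS AND NOTATION

Let $x_*$ be a minimizer of $f$ on $S$, and let $y_*$ and $y^*$ be the minimum and maximum values. A subscript $j$ marks a value after $j$ iterations, and $Y_j=f(X_j)$. Conditional expectation given those iterations is $E_j$. Arithmetic is exact.

A point $x\in S$ is *$r$-open* if $P(f(x+rZ)<f(x))\ge1/3$ for a standard normal vector $Z$.

Put $A_j=\Sigma_j^{1/2}$ and

$$Q_j(v)=\|A_j^{-1}(v-m_j)\|^2,\qquad L^2=\frac5\eta=\frac{5\kappa}{\mu},\qquad \mathcal E_j=\{v:Q_j(v)\le L^2\}.$$

We will show that the ellipsoid $\mathcal E_j$ shrinks steadily, yet retains any fixed good point with high probability.

In iteration $j$, write $z=A_j^{-1}V$, which is standard normal, and let $\chi$ be the indicator of acceptance. Let $\beta_-$ and $\beta_+$ be the acceptance probabilities of a main trial with $t=-\ell$ and $t=2\ell$. Let $\beta_0$ be that of a probe with $\xi=0$. All three are conditional on the past and averaged over $V$ and $\rho$.

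The iteration is *ready* if $\beta_0\ge1/4$. For a fixed $u\in S$, it is *regular* if $Y_j>f(u)$ and both $X_j$ and $u$ lie in $\mathcal E_j$. A random variable $W$ generated in the iteration has *size* $b$ if $E_j\exp(|W|/b)\le2$.

In the analysis of IAR we assume that $\alpha$ is sufficiently small, $\ell\ge5$ and $L\le e^\ell$. The constants in $O(\cdot)$ there are absolute and do not depend on $\alpha$.

### 3.2. COMPLEXITY ANALYSIS

Some condition on the starting point is unavoidable.

**PROPOSITION 3.1.** *Let $S$ be the unit ball. For every improving search started at $X_0=0$ and every $T$, there is a convex $f$ with $f(0)=0$, $y_*=-1$ and $y^*=3$ on which the probability of any acceptance in $T$ trials is at most $Te^{-n/8}$.*

*Proof.* Take $f(x)=\|x\|-2v\cdot x$, with $v$ uniform on the unit sphere. A fixed point is improving with probability at most $e^{-n/8}$, by the usual bound for spherical caps. The candidates proposed when all answers are rejections do not depend on $v$. Apply the union bound and average over $v$. ∎

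Random points are almost never such corners.

**LEMMA 3.2.** *Let $X$ and $Z$ be independent random vectors with densities, with $Z$ symmetric. Let $\Delta$ be the average, over values $v$ of $Z$, of the total variation distance between the laws of $X$ and $X+v$. Except with probability $3\Delta$, the value $x$ of $X$ is infeasible, is optimal, or satisfies $P(f(x+Z)<f(x))\ge1/3$.*

*Proof.* See Appendix A.

Shifting a ball of radius $r_0$ by $v$ changes its uniform distribution by at most $n\|v\|/r_0$ in total variation. Hence a uniform point of any ball of radius $r_0$ in $S$ is, with probability at least $1-\delta$, either optimal or $r$-open with

$$r=\delta r_0/(3n^{3/2}). \tag{1}$$

The lemma also protects the later incumbents.

**LEMMA 3.3.** *Suppose $X_0$ is $r$-open. Except with probability $6\sqrt n\,Te^{-\ell}$, every iteration $j\le T$ with $Y_j>y_*$ is ready.*

*Proof.* See Appendix A.

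The covariance update may contract the ellipsoid in the direction of a good point. The next inequality shows that the motion of the aim point compensates for this. Its case $\theta=0$ says that dilating a convex set about one of its points increases its Gaussian measure. Lee and Valiant [10] use a related dilation argument.

**LEMMA 3.4.** *Let $K\subset\mathbf R^n$ be convex, let $\omega$ lie in its closure, and let $z$ be standard normal. Put*

$$\Psi_\theta=n-\|z\|^2+\omega\cdot z+\theta\big((\omega\cdot z)^2-\|\omega\|^2\big).$$

*Then $E[1_K(z)\Psi_0]\ge0$, and for $0<\theta\le1/(2n)$,*

$$E[1_K(z)\Psi_\theta]\ge-2n\theta-\big(\sqrt{2n}+\|\omega\|+2\theta\|\omega\|^2\big)\exp\Big(-\frac1{16\theta^2\|\omega\|^2}\Big).$$

*Proof.* See Appendix A.

**LEMMA 3.5.** *Let $Q_j$ denote either the sequence $Q_j(u)$ or the sequence $Q_j(X_j)$. In a regular iteration there is a variable $W_j$ of size $O(\gamma^{-1/2})$ such that*

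$$(1+\mu)Q_{j+1}\le Q_j+W_j,\qquad E_jW_j\le3\kappa. \tag{2}$$

*For the sequence $Q_j(X_j)$ we also have*

$$E_j\Big[\frac{W_j}{2\kappa}+\chi(\|z\|^2-n)\ \Big|\ \text{main}\Big]\le-\frac{\beta_--\beta_+}{6\ell}+O(\gamma), \tag{3}$$

$$E_j\Big[\frac{W_j}{2\kappa}\ \Big|\ \text{probe}\Big]\le\beta_--\beta_0+O(\gamma). \tag{4}$$

*Proof.* See Appendix A.

By (3), main trials help when short steps succeed more often than long ones. If both succeed, then $\sigma$ grows or, once it reaches $\bar s$, the objective falls. If neither succeeds, probes help by (4). One potential function accounts for all these cases.

Put $\tau=\alpha\bar s/L$. Call iteration $i$ *large* if $Y_{i+1}-f(u)\le(1-\tau)(Y_i-f(u))$. Let $B_j$ count the large iterations $i<j$, and define

$$\Phi_j=\frac{\log\det\Sigma_j}{\eta}+\frac{Q_j(X_j)}{2\kappa}+\frac{\log(\bar s/\sigma_j)}{4\ell^2}-\frac{B_j}{2\ell}.$$

**LEMMA 3.6.** *In a regular and ready iteration, $\Phi_{j+1}-\Phi_j\le U_j$, where $U_j$ has size $O(n\gamma^{-3/2})$ and $E_jU_j\le-1/(100\ell)$.*

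*Proof.* See Appendix A.

These lemmas give the first main result.

**THEOREM 3.7.** *There are absolute constants $\alpha,C_0,C_1>0$ with the following property. Let (P) be a convex program, and let $X_0$ be $r$-open. Suppose that $S$ lies within distance $R\ge r$ of $X_0$. For $\varepsilon,\delta\in(0,1/2]$, put $\Lambda=\log(15R/(\varepsilon r))$ and choose $\ell\ge C_0\log(n\Lambda/\delta)$. Then after*

$$T=\big\lceil C_1\,n^2\ell^4\,(n\Lambda+\ell^2)\big\rceil$$

*trials, IAR satisfies $Y_T-y_*\le\varepsilon(Y_0-y_*)$ with probability at least $1-\delta$.*

By (1), this covers every convex program started at a uniform point of an inscribed ball.

*Proof.* We choose $\alpha$, then $C_1$, then $C_0$. For large $C_0$ we have $\ell\ge5$, $L\le e^\ell$ and $10\sqrt n\,Te^{-\ell}\le\delta$.

We use Bernstein's inequality in the following form. If the $W_j$ have size $b$ and the $c_j\in[0,1]$ are constants, then for an absolute $c>0$,

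$$P\Big(\sum_jc_j(W_j-E_jW_j)\ge x\Big)\le\exp\Big(-c\min\Big\{\frac{x^2}{b^2\sum_j c_j^2},\frac xb\Big\}\Big). \tag{5}$$

The moment generating function proof in [18, Section 2.8] applies to martingale differences by successive conditioning.

Let $G=(1-\varepsilon/2)x_*+(\varepsilon/2)\{f<Y_0\}$. Since $X_0$ is $r$-open, the set $\{f<Y_0\}$ has volume at least $(2\pi)^{n/2}r^n/3$. Hence $\operatorname{vol}G\ge(\varepsilon r/3)^n$. The ellipsoid $\mathcal E_0$ is a ball of radius $\sqrt5R$, so

$$\operatorname{vol}\mathcal E_0\le(5R)^n\le e^{n\Lambda}\operatorname{vol}G.$$

Fix $u\in G$, so that $f(u)-y_*\le(\varepsilon/2)(Y_0-y_*)$. Let $N$ be the first $j$ at which the required accuracy holds, or the iteration is not regular, or it is not ready. Set $W_j=U_j=0$ for $j\ge N$.

Both sequences $Q_j$ start at no more than $\kappa/\mu$. For $k\le N$, (2) gives

$$Q_k\le\frac{4\kappa}{\mu}+\sum_{j<k}(1+\mu)^{j-k}(W_j-E_jW_j).$$

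The squared weights sum to at most $1/\mu$. By (5), the last sum exceeds $\kappa/\mu$ with probability at most $\exp(-c'n/\gamma)\le e^{-\ell}$, where $c'>0$ is absolute. Together with Lemma 3.3, this shows that the event

$$\{N\le T,\ Y_T-y_*>\varepsilon(Y_0-y_*)\}$$

has probability at most $8\sqrt n\,Te^{-\ell}$.

Next apply (5) to the $U_j$, using $T\ge C_1n^2\ell^6$. Except with probability $e^{-\ell}$, the event $N>T$ implies $\Phi_T\le\Phi_0-T/(200\ell)$. It also implies $Y_T-f(u)>(\varepsilon/2)(Y_0-y_*)$, and hence $B_T\le\Lambda/\tau$. Since $Q_0(X_0)=0$ and $\sigma_T\le\bar s$, we obtain

$$\frac1\eta\log\frac{\det\Sigma_T}{\det\Sigma_0}\le-\frac T{200\ell}+\frac{\Lambda}{4\ell^2}+\frac\Lambda{2\ell\tau}.$$

Here $1/\tau=\sqrt5\,n^2/(\alpha\gamma^{7/2})$. For large $C_1$ the right side is therefore at most $-2(n\Lambda+\ell)/\eta$. Thus $\operatorname{vol}\mathcal E_T\le e^{-\ell}\operatorname{vol}G$, while $u\in\mathcal E_T$.

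We have shown that for every $u\in G$ the probability of missing the required accuracy is at most

$$9\sqrt n\,Te^{-\ell}+P\big(u\in\mathcal E_T,\ \operatorname{vol}\mathcal E_T\le e^{-\ell}\operatorname{vol}G\big).$$

The run does not depend on $u$. By Fubini's theorem, the average of the last term over $u\in G$ is at most $e^{-\ell}$. ∎

### 3.3. A NEARLY QUADRATIC BOUND

A cutting plane method needs about $n$ cuts, each through a prescribed center $c$. An improving search sees nothing near $c$ if the values there exceed $Y_j$. We instead move the incumbent toward $c$ for as long as this helps, and then study

$$M(y)=\min_{0\le t\le a}f(y+tv),$$

where $v$ is the unit vector toward $c$ and $a$ is small. A subgradient of $M$ at the incumbent turns out to give a valid cut through $c$.

Finding the sign of a directional derivative of $M$ is a convex problem in two variables. By Theorem 3.7 it costs polylogarithmically many trials. The delicate point is to stop each planar search at a place from which the next can start. Two simple tools make this possible.

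To *$\nu$-perturb* a point is to add an independent uniform vector from $[-\nu,\nu]^n$. A point $x$ is *$(\varrho,t)$-flat* for a convex function $\phi$ if some subgradient $g$ at $x$ satisfies

$$0\le\phi(x+w)-\phi(x)-g\cdot w\le t\|w\|\qquad\text{for all }\|w\|\le\varrho.$$

The first tool is a version of an observation of Lee, Sidford and Vempala [11].

**LEMMA 3.8.** *If $\phi$ is convex and $\Gamma$-Lipschitz on $\mathbf R^n$, a $\nu$-perturbed point is $(\varrho,t)$-flat except with probability $n^{3/2}\Gamma\varrho/(t\nu)$.*

*Proof.* See Appendix B.

**LEMMA 3.9.** *Let $f$ be convex and $\Gamma$-Lipschitz on $\mathbf R^n$, and let the incumbent lie on a segment of length at most $2^k\nu$, with $k\ge1$. An improving search can use at most $2k$ trials, all $\nu$-perturbed, to reach a value within $O(k^2\Gamma\sqrt n\,\nu)$ of the minimum on the segment. Each candidate lies within $k\sqrt n\,\nu$ of a known point of the segment.*

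*Proof.* See Appendix B.

**THEOREM 3.10.** *Suppose that $S$ is known and lies between given concentric balls of radii $r_0\le R$. Let $\varepsilon,\delta\in(0,1/2]$. There is an improving search, which chooses its own random starting point, that makes*

$$O\Big(n^2\log^8\frac{nR}{r_0\,\varepsilon\,\delta}\Big)$$

*trials and, for every continuous convex $f$ on $S$, ends with $f(X)-y_*\le\varepsilon(y^*-y_*)$ with probability at least $1-\delta$.*

*Proof.* See Appendix B.

Nearly quadratic lower bounds for exact function values were proved in [8, 21]. We use the following case of a result of Dorn et al. [2, Theorem 2.1]; see also [15, Corollary 3.5]. Let $n\ge6$, and consider convex functions with 1-Lipschitz gradient and a minimizer in the unit ball. Any randomized algorithm that attains error $1/n^2$ on this class with probability $2/3$ needs at least a constant times $n^2$ exact function values.

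**COROLLARY 3.11.** *Fix $C>2$, and let $n^{-C}\le\varepsilon\le1/(2n^2)$. Consider convex programs on the unit ball, to be solved to error $\varepsilon(y^*-y_*)$ with probability $2/3$. The optimal worst-case number of evaluations is $n^2$, up to polylogarithmic factors, both for improving searches and for randomized algorithms that see exact function values.*

*Proof.* The functions in the quoted lower bound have $y^*-y_*\le2$ on the ball, so that bound applies. An algorithm that sees values can simulate an improving search. Theorem 3.10 gives the upper bound. ∎

## 4. Discussion

IHR was proposed in the hope that a search using one candidate per step could approach the efficiency of pure adaptive search. For convex programs, Theorem 3.10 comes within a factor $n$, apart from logarithms, of the iteration bound in [13]. Corollary 3.11 shows that this factor is not the fault of the acceptance rule. Theorem 3.7 shows that the geometry can be learned from acceptances alone, even where no Hessian exists.

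The results have limits. They concern modified algorithms and say nothing new about IHR with centered directions and uniform steps. They hold with high probability, and the parameters depend on $\varepsilon$ and $\delta$. The constants are far too conservative to guide an implementation. Theorem 3.10 counts only trials, and its algorithm uses exact centers of gravity and extremely small steps.

Two questions remain open. Can an update as simple as that of IAR attain the exponent 2? Does a polynomial bound hold for all quasiconvex objectives without plateaus? The main obstacle to the second is our count of large iterations, which uses convexity of $f$ and not only of its level sets.

## Appendix

### A. PROOFS FOR IMPROVING AIM-AND-RUN

*Proof of Lemma 3.2.* Let $F=f$ on $S$, and $F=y^*+1+\operatorname{dist}(\cdot,S)$ outside $S$. Let $k(x,\tilde x)$ be $1$, $\frac12$ or $0$ according as $F(\tilde x)$ is less than, equal to or greater than $F(x)$.

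If $F(x+v)<F(x)$, then $F(x-v)>F(x)$. This follows from convexity of $f$ when $x\in S$, and from convexity of the distance otherwise. Hence $q(x)=Ek(x,x+Z)\le1/2$ for every $x$.

Let $\pi$ and $\psi$ be the densities of $X$ and $Z$. The measure with density $\min(\pi(x),\pi(\tilde x))\,\psi(\tilde x-x)$ is symmetric in $(x,\tilde x)$, has mass $1-\Delta$, and is dominated by the law of $(X,X+Z)$. Since $k(x,\tilde x)+k(\tilde x,x)=1$, we get $Eq(X)\ge(1-\Delta)/2$. Markov's inequality for $1/2-q(X)$ gives $P(q(X)<1/3)\le3\Delta$.

If $x$ is feasible and not optimal, then $\{F=F(x)\}$ lies in the boundary of a convex set and has measure zero. In that case $q(x)$ is the probability of strict improvement. ∎

*Proof of Lemma 3.3.* Shortening an improving step keeps it improving. Since $\rho\le e$, iteration $j$ is ready if a centered normal step with covariance $e^{2-2\ell}\sigma_j^2\Sigma_j$ improves with probability at least $1/4$. Before the first acceptance, this covariance is $r^2I$ times a scalar at most 1. These iterations are therefore ready.

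Given the past and $s,\xi,\rho$, the candidate of iteration $i$ is normal with covariance $s^2\rho^2\Sigma_i$. Apply Lemma 3.2 to it with $Z\sim N(0,e^{2-2\ell}s^2\Sigma_i)$. Here $\Delta\le e^{1-\ell}\sqrt n/2$, so the exceptional probability is at most $5\sqrt n\,e^{-\ell}$. Also $P(\eta\|z\|^2>1/12)\le e^{-\ell}$.

Suppose that neither exception occurs and that the candidate is accepted and not optimal. Until the next acceptance, $\sigma_j^2\Sigma_j$ is a scalar at most 1 times $s^2\Sigma_i$ or $s^2(\Sigma_i+\eta VV')$. The centered normal laws with these two covariances differ by at most $\eta\|z\|^2\le1/12$ in total variation. The improvement probability is thus at least $1/3-1/12=1/4$. A union bound over $i<T$ completes the proof. ∎

*Proof of Lemma 3.4.* We may take $K$ closed. Let $\phi\ge0$ be locally Lipschitz, with $\phi$ and $\nabla\phi$ of polynomial growth. Then

$$E\Big[1_K(z)\Big((n-\|z\|^2+\omega\cdot z)\,\phi+(z-\omega)\cdot\nabla\phi\Big)\Big]\ge0. \tag{6}$$

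To see this, use polar coordinates $z=\omega+\varrho v$. Up to a constant factor, the radial integrand is the derivative of $\varrho^n\phi(z)e^{-\|z\|^2/2}$. This function is nonnegative and vanishes at $\varrho=0$, and each ray meets $K$ in an interval starting at $0$. This proves (6). Taking $\phi=1$ gives the first assertion.

For the second, write $b=n-\|z\|^2$ and $d=\omega\cdot z$. Take for $\phi$ the positive part of $1+\theta(1+d-b)$. Where $\phi>0$, the expression multiplying $1_K$ in (6) equals

$$b+d+\theta(b+d+d^2-b^2)+\theta(2\|z\|^2-d-\|\omega\|^2)=\Psi_\theta+\theta(n+\|z\|^2-b^2).$$

Hence $E[1_K1_{\{\phi>0\}}\Psi_\theta]\ge-2n\theta$. The event $\phi=0$ requires $\theta d\le-1/2$, and so has probability at most $\exp(-1/(8\theta^2\|\omega\|^2))$. Finally, $(E\Psi_\theta^2)^{1/2}\le\sqrt{2n}+\|\omega\|+2\theta\|\omega\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

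*Proof of Lemma 3.5.* Put $w_x=A_j^{-1}(X_j-m_j)$ and $w_u=A_j^{-1}(u-m_j)$. Let $w$ be the one under consideration, so that $\|w\|\le L$. Write $w\cdot z=\|w\|\zeta$ with $\zeta$ standard normal, and put $\omega=w/\rho$. Define $\omega_x$ and $\omega_u$ likewise. We repeatedly use

$$\bar s=\kappa^2n=\gamma\kappa,\qquad \eta L^2=5,\qquad \eta Ln=\sqrt5\gamma^{3/2},\qquad \kappa L=\sqrt{5/\gamma}.$$

*Expansion of the update.* A rejection gives $(1+\mu)Q_{j+1}=Q_j$. On acceptance, the updates of $X$ and $m$ turn $w$ into $\tilde w=\lambda w+\nu z$, where

$$(\lambda,\nu)=(1,-\kappa/\rho)\ \text{ for } u,\qquad (\lambda,\nu)=(1-s\xi,\ s\rho-\kappa/\rho)\ \text{ for } X_j.$$

In both cases $|\nu|\le\kappa$ and $|\lambda\nu+\kappa/\rho|\le4s$. Therefore

$$\|\tilde w\|^2\le\|w\|^2-2\kappa\,\omega\cdot z+\kappa^2\|z\|^2+e_1,$$

where the error $e_1$ is as follows.

- For $u$, it is zero.
- For $X_j$ in a main trial, it is at most $-s\|w\|^2+8s\|w\||\zeta|\le16\bar s\zeta^2$.
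- For $X_j$ in a probe, it is at most $8sL|\zeta|\le8\bar s|\zeta|$, because $L\le e^\ell$.

After an accepted probe, $(1+\mu)Q_{j+1}=\|\tilde w\|^2$. After an accepted main trial, the Sherman–Morrison formula gives

$$(1+\mu)Q_{j+1}=(1+\eta)\Big(\|\tilde w\|^2-\frac{\eta(\tilde w\cdot z)^2}{1+\eta\|z\|^2}\Big)\le\|\tilde w\|^2+\eta\|\tilde w\|^2-\eta(\tilde w\cdot z)^2+\eta^2\|z\|^2(\tilde w\cdot z)^2.$$

In the last three terms use, respectively,

$$\begin{aligned}
\|\tilde w\|^2&\le\|w\|^2+2\kappa L|\zeta|+\kappa^2\|z\|^2,\\
(\tilde w\cdot z)^2&\ge(w\cdot z)^2-2\bar sL^2\zeta^2-2\kappa L|\zeta|\,\|z\|^2,\\
(\tilde w\cdot z)^2&\le2L^2\zeta^2+2\kappa^2\|z\|^4.
\end{aligned} \tag{7}$$

The resulting errors have expectation

$$O(\eta\kappa Ln+\eta\kappa^2n+\eta\bar sL^2+\eta^2nL^2+\eta^2\kappa^2n^3)=O(\gamma\kappa).$$

Set $\vartheta=\eta\rho^2/(2\kappa)$ in a main trial and $\vartheta=0$ in a probe. Define

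$$W^0=-2\kappa\chi\big[\omega\cdot z+\vartheta\big((\omega\cdot z)^2-\|\omega\|^2\big)\big],\qquad W_j=\max\{W^0,\ (1+\mu)Q_{j+1}-Q_j\}.$$

We have shown that $E_z[W_j-W^0]=O(\gamma\kappa)$, where $E_z$ averages over $z$ alone. On acceptance we also have $(1+\mu)Q_{j+1}\le(1+\eta)\|\tilde w\|^2$. With the first line of (7), this gives

$$|W_j|=O(\gamma^{-1/2})\,(1+\zeta^2+\|z\|^2/n),$$

which proves the claim about size.

*Three identities.* For fixed $s,\xi,\rho$, the candidate is accepted when $z$ lies in the convex set

$$K=\xi\omega_x+\frac1{s\rho}A_j^{-1}\big(\{f<Y_j\}-X_j\big).$$

Since $f(u)<Y_j$, the closure of $K$ contains the segment from $\xi\omega_x$ to $\xi\omega_x+(\omega_u-\omega_x)/s$.

Let $p(s,\xi,\rho)=E_z\chi$, $g=E_z[\chi z]$ and $I=E_z[\chi(n-\|z\|^2)]$. Differentiating the normal density of the candidate gives

$$-\rho\,\partial_\rho p=I,\qquad -\partial_\xi p=g\cdot\omega_x,\qquad -s\,\partial_sp=I+\xi\,g\cdot\omega_x. \tag{8}$$

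*Main trials.* Here $\xi=1$ and $s\le1$, so the closure of $K$ contains both $\omega_x$ and $\omega_u$. By Lemma 3.4, $J=I+g\cdot\omega$ is nonnegative.

Apply the lemma again with $\theta=2\vartheta\le8\gamma^2/n$. Then $\theta^2\|\omega\|^2\le320\gamma$, and the error is at most $16\gamma^2+O(L)e^{-1/(5120\gamma)}$. This is $O(\gamma)$, because $L\le e^{\alpha/\gamma}$ and $\alpha$ is small. Thus

$$\vartheta E_z\big[\chi\big((\omega\cdot z)^2-\|\omega\|^2\big)\big]\ge-J/2-O(\gamma),$$

and consequently

$$E_zW_j/(2\kappa)\le I-J/2+O(\gamma). \tag{9}$$

By (8), the average of $I$ over $\rho$ is $p(s,1,1)-p(s,1,e)\le1$. Hence $E_j[W_j\mid\text{main}]\le3\kappa$.

For $w=w_x$ we have $J=-s\,\partial_sp$. Integrate this over the values of $t$ with $s<\bar s$, and use $J\ge0$ for the others. The average of $J$ is then at least $(\beta_--\beta_+)/(3\ell)$. With (9), this proves (3).

*Probes.* Here $E_zW_j/(2\kappa)\le-g\cdot\omega+O(\gamma)$. By (8), the average of $-g\cdot\omega_x$ over $\xi$ and $\rho$ is $\beta_--\beta_0\le1$. This proves (4).

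For $u$, apply the first assertion of Lemma 3.4 at the point $\xi\omega_x+(\omega_u-\omega_x)/s$. It yields

$$-g\cdot\omega_u\le-g\cdot\omega_x+s(I+\xi g\cdot\omega_x)\le-g\cdot\omega_x+s(\sqrt{2n}+L).$$

The last term is at most $2\bar s$. So $E_j[W_j\mid\text{probe}]\le3\kappa$ for both sequences. ∎

*Proof of Lemma 3.6.* An accepted main trial changes $\log\det\Sigma$ in Step 2 by

$$\log(1+\eta\|z\|^2)-n\log(1+\eta)\le\eta(\|z\|^2-n)+n\eta^2/2.$$

Step 3 adds at most $n\mu=\gamma\eta$. With $W_j$ belonging to the sequence $Q_j(X_j)$, we may therefore take

$$U_j=1_{\rm main}\,\chi(\|z\|^2-n)+\frac{W_j}{2\kappa}-\frac{\chi\log(s/\sigma_j)}{4\ell^2}-\frac{1_{\rm large}}{2\ell}+3\gamma.$$

Its size is $O(n\gamma^{-3/2})$.

Consider a main trial. Since $\sigma_j\le\bar s$, we have $\log(s/\sigma_j)\ge t-2\ell\,1_{\{s=\bar s\}}$. The acceptance probability is nonincreasing in $t$, so

$$E_j[\chi t\mid\text{main}]\ge\frac1{3\ell}\Big(2\ell^2\beta_+-\frac{\ell^2}2\beta_-\Big)=\frac\ell6(4\beta_+-\beta_-).$$

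Now condition on $s=\bar s$ and on $\rho$. Let $Z$ be the candidate, and put $\tilde Z=(1-\tau)Z+\tau u$. Both are normal vectors. In the coordinates that standardize $Z$, their means differ by at most $2\tau L/\bar s=2\alpha$, and their scales differ by the factor $1-\tau$. Their total variation distance is thus $O(\alpha+\tau\sqrt n)=O(\alpha)$.

If $Z$ is improving, convexity gives $f(\tilde Z)-f(u)\le(1-\tau)(Y_j-f(u))$. So the conditional probability of a large iteration is at least that of acceptance, minus $O(\alpha)$. The contribution of $1_{\{s=\bar s\}}$ is therefore offset by that of $1_{\rm large}$, up to $O(\alpha/\ell)=O(\gamma)$. Using (3),

$$E_j[U_j\mid\text{main}]\le-\frac{\beta_--\beta_+}{6\ell}-\frac{4\beta_+-\beta_-}{24\ell}+O(\gamma)=-\frac{\beta_-}{8\ell}+O(\gamma).$$

For a probe, (4) and readiness give

$$E_j[U_j\mid\text{probe}]\le\beta_--\frac14+\frac1{4\ell}+O(\gamma)\le\beta_--\frac15+O(\gamma).$$

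Probes have probability $1/(10\ell)$, so the total coefficient of $\beta_-$ is negative. Hence $E_jU_j\le-1/(50\ell)+O(\alpha/\ell)\le-1/(100\ell)$. ∎

### B. PROOFS FOR THE NEARLY QUADRATIC BOUND

*Proof of Lemma 3.8.* Let $x$ be the perturbed point, let $h=\sqrt n\,\varrho$, and put

$$D_i=\phi(x+he_i)+\phi(x-he_i)-2\phi(x)\ge0.$$

The integral of $D_i$ along any line in direction $e_i$ is at most $2\Gamma h^2$. Hence $ED_i\le\Gamma h^2/\nu$.

For a subgradient $g$ at $x$, the function $b(w)=\phi(x+w)-\phi(x)-g\cdot w$ is convex and nonnegative, with $b(0)=0$ and $b(\pm he_i)\le D_i$. If $\|w\|\le\varrho$, then $\sum_i|w_i|\le h$, and so $b(w)\le\|w\|\sum_iD_i/h$. Apply Markov's inequality to $\sum_iD_i/h$. ∎

*Proof of Lemma 3.9.* Parametrize the segment by arc length, and let $\phi$ be the restriction of $f$. Record the incumbent as a parameter $t$ together with the sum of the perturbations accepted so far.

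For $s=2^{k-1}\nu,\dots,2\nu,\nu$, try a perturbed step from the incumbent that changes $t$ to $t+s$. If it is rejected, try the one that changes $t$ to $t-s$. Skip parameters outside the segment. Each answer agrees with the corresponding comparison of values of $\phi$, up to an error $e_0=2k\Gamma\sqrt n\,\nu$.

Let $t^\circ$ initially minimize $\phi$. We maintain $|t^\circ-t|\le2s$ at the start of the round with step $s$. Suppose that after the round $t^\circ$ is farther than $s$ from the new parameter. Then one of two things happened:

- there was no move, and the step toward $t^\circ$ was rejected; or
- a step away from $t^\circ$ was accepted.

In either case convexity gives $\phi(t^\circ)\ge\phi(t)-2e_0$, where $t$ is the old parameter. Replace $t^\circ$ by $t$, which restores the invariant. After the last round, $|t^\circ-t|\le\nu$ and $\phi(t^\circ)\le\min\phi+2ke_0$. The Lipschitz bound finishes the proof. ∎

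*Proof of Theorem 3.10.* Assume that $f$ is not constant. Normalize so that the balls are centered at $0$, $R=1$, $y_*=0$ and $y^*=1$. The normalization of $f$ does not affect the search.

Put $\Omega=n/(r_0\varepsilon\delta)$ and $\theta=\Omega^{-C_2}$. Write $O^*(x)$ for a quantity bounded in absolute value by $(\Omega\log(1/\theta))^Cx$, where $C$ is absolute and independent of $C_2$. We choose $C_2$ so large that every such factor below is at most $\theta^{-1/2}$, and $\theta^{1/2}\le\delta$.

Define

$$K_1=(1-\varepsilon/4)S,\qquad G=(1-\varepsilon/2)x_*+(\varepsilon/4)S.$$

Then $G\subset K_1$, $f\le\varepsilon/2$ on $G$, and $\operatorname{vol}G\ge(\varepsilon/4)^n\operatorname{vol}K_1$.

On the $\varepsilon r_0/8$-neighborhood of $K_1$, the function $f$ is $\Gamma$-Lipschitz with $\Gamma=8/(\varepsilon r_0)$. All points evaluated below lie within $O^*(\theta)$ of $K_1$. For the analysis we may therefore replace $f$ by a convex $\Gamma$-Lipschitz extension from that neighborhood to $\mathbf R^n$.

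The search starts at a $\theta^8$-perturbation of $0$ and runs stages $k=1,\dots,\lceil3n\log(4/\varepsilon)\rceil$. It halts if any subroutine exhausts its allotted trials without finishing. The incumbent never worsens, so we need only analyze the search while its value exceeds $\varepsilon$.

**Setup of stage $k$.** Let $c$ be the center of gravity of $K_k$. Let $v$ be the unit vector from the incumbent toward $c$, chosen arbitrarily if the two coincide. Use the scales

$$\nu=\theta^{19k},\qquad a=\nu/\theta,\qquad b=\nu\theta^5,\qquad \nu_1=\nu\theta^8.$$

The function $M(y)=\min_{0\le t\le a}f(y+tv)$ is convex and $\Gamma$-Lipschitz, and it is fixed before the trials of the stage.

All perturbations of candidates in the stage have scale $\nu$ or $\nu_1$. By Lemma 3.8 and a union bound over all trials, the following hold except with probability $O^*(\theta)$.

(F1) Every perturbed candidate of the stage is $(\nu\theta^{18},\theta^9)$-flat for $f$.

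(F2) Every $\nu$-perturbed candidate of the stage is $(\nu\theta^4,\theta^3)$-flat for $M$.

We include $X_0$ in (F1), with $k=0$. Each stage will end at a perturbed candidate. So stage $k$ begins at a point that is $(\nu/\theta,\theta^9)$-flat for $f$.

**Moving toward the center.** Try $\nu$-perturbations of the incumbent until one is accepted. Subgradients of $f$ at the incumbent have norm at least $\varepsilon/4$, since $f\le\varepsilon/2$ on $G$. By flatness, each try succeeds with probability at least $1/3$. Thus $\lceil3\log(1/\theta)\rceil$ tries suffice except with probability $\theta$.

Next apply Lemma 3.9, with scale $\nu$, to the segment that starts at the new incumbent, runs in direction $v$, and has the original distance to $c$ as its length. Call the resulting incumbent $y_0$. It satisfies (F2). Let $g$ be the corresponding subgradient of $M$. We claim that

$$\|g\|\ge\varepsilon/6,\qquad g\cdot(u-c)\le-\varepsilon/4\quad\text{for all }u\in G. \tag{10}$$

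Indeed, $M(u)\le\varepsilon/2$ and $M(y_0)\ge\varepsilon-\Gamma a$. Hence $g\cdot(u-y_0)\le-\varepsilon/3$, which gives the bound on $\|g\|$. Write $c=y_0+\lambda v+O^*(\nu)$, where $\lambda\in[0,2]$ is the remaining length of the searched segment.

If $\lambda\le a$, then $g\cdot(c-y_0)=O^*(\theta)$. If $\lambda>a$, the segment from $y_0$ to $y_0+av$ is within $O^*(\nu)$ of the searched one. So $M(y_0)\ge f(y_0)-O^*(\nu)$. Since $M(y_0-av)\le f(y_0)$, the subgradient inequality gives $g\cdot v\ge-O^*(\nu/a)=-O^*(\theta)$. In both cases $g\cdot(c-y_0)\ge-O^*(\theta)$, and (10) follows.

**Testing a sign.** We now describe a test that will be used $O(n\log(1/\theta))$ times in the stage. Between tests the incumbent is a perturbed candidate with a known representation

$$x=y+tv,\qquad 0\le t\le a.$$

Initially $y=y_0$ and $t=0$. Each test moves $y$ by at most $5b$, so $\|y-y_0\|=O^*(b)$ throughout.

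The input to the test is a vector of norm at most 3. Let $d$ be a $\theta$-perturbation of it. By (10), $|g\cdot d|\ge\theta^2$ except with probability $O^*(\theta)$. Put $\Delta=b|g\cdot d|$, so that $\Delta\ge\nu\theta^7$. The test returns the sign of $g\cdot d$.

First apply Lemma 3.9, with scale $\nu_1$, to the segment from $y$ to $y+av$. Absorb the accepted perturbations into $y$. Now $f(x)=M(y)+O^*(\nu_1)$. Define

$$F(p,q)=f(y+pd+qv)\qquad\text{on }[-b,b]\times[-\nu_1,a+\nu_1].$$

The incumbent corresponds to $(0,t)$. By (F2), uniformly for $|p|\le b$,

$$\Big|\min_qF(p,q)-f(x)-p\,g\cdot d\Big|=O^*(\nu\theta^8)\le\Delta/100. \tag{11}$$

In particular, $F(0,t)-\min F\ge0.99\Delta$. The rectangle has diameter at most $2a$, so every subgradient of $F$ at $(0,t)$ has norm at least $\theta^8/3$. By (F1), $F$ differs from one of its supporting affine functions by at most $5\theta^9\|w\|$ at displacements $\|w\|\le\nu\theta^{18}/5$. Hence $(0,t)$ is $\nu\theta^{19}$-open for $F$.

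Run IAR on $F$ from $(0,t)$, rejecting points outside the rectangle without evaluating them. Use Theorem 3.7 in dimension 2, with lengths $\nu\theta^{19}$ and $2a$, accuracy $1/10$, and failure probability $\theta$. The ratio of the two lengths is $2\theta^{-20}$ in every stage. The allotted number of iterations is therefore $T_2=O(\log^6(1/\theta))$.

Make one addition. Before trying a feasible candidate with $|p|\ge b/2$, try a $\nu_1$-perturbed copy of it in $\mathbf R^n$. If the copy is accepted, stop and return $-\operatorname{sign}p$. A rejected copy leaves the run of IAR unaffected.

*The answer is correct.* If a copy is accepted, then $F(p,q)<f(x)+O^*(\nu_1)$, where $x$ is the incumbent at the start of the planar search. By (11), $p\,g\cdot d\le\Delta/50$. Since $|p\,g\cdot d|\ge\Delta/2$, this product is negative.

*An answer is returned.* Except with probability $\theta$, the uninterrupted run of IAR reaches a value below $f(x)-0.8\Delta$. Some step of that run then ends below $f(x)-0.6\Delta$ and lowers the value by at least $0.2\Delta/T_2$. By (11), its candidate has $|p|\ge b/2$. The decrease exceeds $\Gamma\sqrt n\,\nu_1$, so the copy of this candidate is accepted unless the test has already stopped.

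After stopping, let the new $t$ be the point of $[0,a]$ nearest to $q$, and absorb the rest of the displacement into $y$. The new incumbent is a perturbed candidate, and $y$ has moved by at most $5b$, as required.

**Making the cut.** Put $\bar g=g/\|g\|$. For an input vector $d_0$, the test gives the sign of $\bar g\cdot d_0+O^*(\theta)$. We recover $\bar g$ as in Zhang and Li [20].

1. Test the coordinate vectors, and reflect coordinates so that every $\bar g_i\ge-O^*(\theta)$.
2. Use $n-1$ tests of differences $e_i-e_l$ to find an index $l$ with $\bar g_l\ge\max_i\bar g_i-O^*(\theta)$. Then $\bar g_l\ge1/(2\sqrt n)$.
3. For each $i\ne l$, bisect on $\lambda\in[-2,2]$ using tests of $e_i-\lambda e_l$. This finds $\bar g_i/\bar g_l$ to within $O^*(\theta)$.

These $O(n\log(1/\theta))$ tests yield a vector $\hat g=\bar g+O^*(\theta)$. By (10) and $\|g\|\le\Gamma$, we have $\hat g\cdot(u-c)<0$ for all $u\in G$. So

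$$K_{k+1}=K_k\cap\{w:\hat g\cdot(w-c)\le0\}$$

still contains $G$.

**Conclusion.** By Grünbaum's theorem [5], a halfspace whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. After the last stage, the remaining volume would be less than $(\varepsilon/4)^n\operatorname{vol}K_1\le\operatorname{vol}G$, which is impossible. Outside events of total probability $O^*(\theta)\le\delta$, the value therefore falls to $\varepsilon$ or below.

Stage $k$ spends $O(k\log(1/\theta))$ trials moving toward the center and $O(n\log^7(1/\theta))$ trials on tests. There are $O(n\log(1/\varepsilon))$ stages, so the total is $O(n^2\log^8\Omega)$. ∎
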